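\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\Ans}{\mathit{Ans}}
\newcommand{\TB}{\mathit{TB}}
\newcommand{\CNT}{\mathrm{CNT}}
\newcommand{\REP}{\mathrm{REP}}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\title{\Large\bf Linear Tabulated Resolution without Answer Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear tabulated resolutions, such as the TP-resolution of Shen, Yuan, You and Zhou, cut loops and then recover the lost answers by iterating to a fixpoint. We ask whether a better rule for cutting loops can make the iteration unnecessary. We consider positive programs with a finite OLDT-forest, which include the function-free programs whose recursive predicates are tabled.

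The outcome depends on whether a subgoal fetches one unread tabled answer after a clause succeeds, as in TP-resolution, or all of them. (1) If it fetches one, every deterministic pruning rule that does not look ahead at the database is incomplete, already for a fixed function-free program of four clauses. (2) If it fetches all, the following rule is terminating and complete: apply the clauses to a subgoal unless this has been done twice since any table last grew. It needs no answer iteration, suspension or ancestor checking, and the number of resolution steps is at most quadratic in the size of the forest. (3) If it fetches all and loops are cut by bounding the number of nested variants, the least bound that is complete for all programs with at most $\alpha$ tabled answers is $(1+o(1))\log_3\alpha$. With a single fetch the bound must be linear in $\alpha$.
\end{abstract}

\section{Introduction}

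Prolog may loop forever on a query that has finitely many answers. Loop checking prunes the offending branches, but Bol, Apt and Klop \cite{BAK91} showed that no check which looks only at the derivation can both guarantee termination and preserve success, even for function-free programs. Tabling overcomes this limit. In OLDT-resolution \cite{TS86} and SLG-resolution \cite{CW96} it does so by suspending and resuming subgoals, which departs from the stack discipline of Prolog.

Shen, Yuan, You and Zhou \cite{SYYZ01} combined the two techniques in {\em TP-resolution}, which keeps a single derivation and backtracks chronologically. A tabled subgoal uses the answers in its table first and program clauses afterwards. When a clause succeeds, the result is memorized and one answer is fetched from the table; this is their {\em PMF} (Prove-Memorize-Fetch) mode. A subgoal with an ancestor variant skips some clauses. Since this may lose answers, the top node of a loop restarts its clauses until nothing new appears, a process called {\em answer iteration}. The paper ends with two problems: to make ancestor checking fast, and to determine when answer iteration can be left out.

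The later linear methods known to us make iteration cheaper but retain it. They repeat only the looping clauses \cite{GG01}, evaluate each subgoal once per round \cite{ZS03}, avoid joining old answers \cite{ZSS08}, or combine such devices \cite{AR11}. The older extension table method also obtains completeness by iterating \cite{Die87}. Published versions of the related QSQR method turned out to be incomplete, and the repair clears the record of calls in every round of an outer loop (see \cite{NC12}).

The known alternative to suspending or iterating is to let a loop unfold a bounded number of times. Bounds on repetition are used in loop checking \cite{Shen97}, and Frost and Hafiz \cite{FH06} cut off left recursion in memoizing parsers at a depth given by the length of the input. In general, $m$ nested variants suffice if no subgoal has more than $m$ answers (Remark~\ref{rem-notables}). These guarantees are linear in the number of possible answers.

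In this paper we study {\em one-pass} resolution. It has the control strategy of TP-resolution, but no node ever returns to a clause it has passed. The only freedom is a {\em pruning rule} that says which clauses to skip. We consider the PMF mode, which we call {\em fetch-one}, and a {\em fetch-all} mode, in which the fetch is retried on backtracking. Our results, for positive programs with a finite OLDT-forest, are as follows.

\begin{enumerate}
\item In fetch-one mode, answer iteration cannot be removed. No deterministic pruning rule without look-ahead at the database is complete, even if it sees the tables and the whole history of the run. A rule that is told that each table has $m$ answers must still allow $m$ nested variants, which is what suffices with no tables at all (Theorem~\ref{th-one}). In \cite{SYYZ01} iteration is shown to be needed for one particular rule.

\item In fetch-all mode, answer iteration and ancestor checking can both be removed. It is enough to apply the clauses to each subgoal at most twice between consecutive new answers (Theorem~\ref{th-count}).

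\item In fetch-all mode, allowing $\log_3\alpha+10$ nested variants is complete, where $\alpha$ is the total number of tabled answers (Theorem~\ref{th-upper}). Allowing $\log_3\alpha-\log_3\log_3\alpha-2$ is not (Theorem~\ref{th-lower} and Corollary~\ref{cor}).
\end{enumerate}

\begin{remark}
{\em The closest relative of the rule in point 2 is the subgoal optimization of Zhou and Sato \cite{ZS03}, which limits the evaluations of a subgoal within each round of an iteration. Here there are no rounds, and a pruning rule cannot create a call. What has to be proved is that the program's own recursive calls do not run out before the tables are complete. Our lower bounds start from the idea in \cite{BAK91} of defeating a finite unfolding with a long chain of facts. The new difficulty is that, with tables, a finite unfolding may follow a chain of any length.}
\end{remark}

Section 2 shows the difference between the two modes on an example. Section 3 defines one-pass resolution. Section 4 proves the three results in the order above, and Section 5 discusses their limits.

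We use standard logic programming terminology and the left-most computation rule. All programs are positive and contain no cuts. Atoms that are variants of each other are identified. A {\em database} is a finite set of ground facts for non-tabled predicates. Graphs are directed and may have loops and parallel arcs.

\section{An Illustrative Example}

Consider the following program, with $p$ and $q$ tabled and the top goal $\leftarrow p(Y)$.
\begin{tabbing}
\hspace{.2in} $P_1$: \= $p(Y)\leftarrow q(X),e(X,Y).$ \\
\> $p(a).$ \\
\> $q(Y)\leftarrow p(X),e(X,Y).$ \\
\> $q(b).$
\end{tabbing}
Let the database be $e(a,c_1)$, $e(c_1,c_2)$, $e(c_2,c_3)$, $e(c_3,c_4)$. The answers to the top goal are $p(a)$, $p(c_2)$ and $p(c_4)$.

Let the loop unfold twice. This gives a chain of calls $Z_0,\ldots,Z_4$ to $p,q,p,q,p$. The last one is denied all clauses and fails. Then $Z_3$ uses the fact $q(b)$, which enters the table of $q$ but leads nowhere, and $Z_3$ fails. Next $Z_2$ uses the fact $p(a)$. With $e(a,c_1)$ this completes the clause in use at $Z_1$, so $q(c_1)$ is memorized. The table of $q$ now holds $q(b),q(c_1)$, and $Z_1$ has read neither.

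In fetch-one mode, $Z_1$ reads $q(b)$, which fails, and control returns to $Z_2$. That node has nothing left and fails too. Only then does $Z_1$ read $q(c_1)$ and derive $p(c_2)$. But $Z_2$ was the last call able to extend an answer of $p$. Hence $q(c_3)$ and $p(c_4)$ are lost.

In fetch-all mode, $Z_1$ reads both entries while $Z_2$ is still on the stack. So $Z_2$ finds $p(c_2)$ in its table and derives $q(c_3)$, which $Z_1$ reads at once. The two nodes follow the path to its end, however long it is.

\section{One-Pass Resolution}

We first describe the search space of a tabled program, and then the algorithm that explores it.

\subsection{Local Trees and the Call Graph}

Let $P$ be a program in which some predicates are tabled. By adding a clause if necessary, we assume that the top goal is $\leftarrow A_0$ for a tabled atom $A_0$.

\begin{definition}
{\em The {\em local tree} of a tabled atom $A$ has a root whose children are the resolvents of $A\leftarrow A$ with the clauses of $P$, in program order. The vertices other than the root are called {\em states}. Let $s$ be a state, labeled $A'\leftarrow B_1,\ldots,B_k$.
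\begin{enumerate}
\item If $k=0$, then $s$ is an {\em exit} with {\em answer} $A'$.
\item If $B_1$ is non-tabled, the children of $s$ are its resolvents on $B_1$ with the clauses of $P$, in program order.
\item If $B_1$ is tabled, then $s$ is a {\em site} with {\em target} $B_1$. For each instance $\beta$ of $B_1$ it has a child $s_\beta$, its resolvent with the fact $\beta$.
\end{enumerate}}
\end{definition}

Let $U$ assign to each tabled atom a set of its instances. A state is {\em $U$-enabled} if every step from a site $s$ to $s_\beta$ on the path to it has $\beta\in U(B)$, where $B$ is the target of $s$. The family $U$ is {\em closed} if, for every $A$, the answers of the $U$-enabled exits in the local tree of $A$ belong to $U(A)$. Let $\Ans$ be the least closed family. Splitting SLD-refutations at their tabled subgoals shows that $\Ans(A)$ is the set of computed instances of $A$; this is the basis of OLDT-resolution \cite{TS86}. From now on, local trees contain only their $\Ans$-enabled states.

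\begin{definition}
{\em The {\em call graph} has one arc from $A$ to $B$ for each site with target $B$ in the local tree of $A$. It is restricted to the atoms reachable from $A_0$, which we call {\em subgoals}. Their local trees form the {\em OLDT-forest}. We write $F$ for the number of its states, and $\alpha$ for the sum of $|\Ans(A)|$ over all subgoals $A$.}
\end{definition}

We assume throughout that the forest is finite. This is the case when all recursive predicates are tabled and the subgoals and answers have bounded term size. Note that $\alpha\le F$.

\subsection{The Algorithm and Its Pruning Rules}

Each subgoal $A$ has a table $\TB(A)$, a list of answers that is initially empty. We write the algorithm with continuations, as is customary for backtracking. The continuation of a call proves the rest of the current goal, and returning from a procedure is backtracking. No continuation is used after its call has returned, so nothing is suspended.

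\begin{definition}[Algorithm 1]
{\em Execute $call(A_0,K_0)$, where $K_0$ outputs its argument.
\begin{itemize}
\item $call(A,K)$. Create a {\em node} $N$ with subgoal $A$ and continuation $K$, which has read no answers yet.
\begin{enumerate}
\item Execute $drain(N)$.
\item Take the children $s$ of the root of the local tree of $A$ in order. Unless the pruning rule skips $s$, execute $visit(s,N)$ and then $drain(N)$.
\end{enumerate}

\item $fetch(N)$. If the table of $N$ has an answer that $N$ has not read, read the first such answer $\beta$ and apply the continuation of $N$ to $\beta$.

\item $drain(N)$. Repeat $fetch(N)$ while $N$ has an unread answer.

\item $visit(s,N)$.
\begin{enumerate}
\item If $s$ is an exit, append its answer to the table of $N$ if it is new. Then, whether it was new or not, execute $fetch(N)$ in {\em fetch-one} mode and $drain(N)$ in {\em fetch-all} mode.
\item If $s$ is a site with target $B$, execute $call(B,\ \beta\mapsto visit(s_\beta,N))$. The node so created is the {\em child of $N$ at $s$}.
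\item Otherwise execute $visit(s',N)$ for the children $s'$ of $s$ in order.
\end{enumerate}
\end{itemize}}
\end{definition}

Each visit is one resolution step. A node is {\em live} from its creation until its $call$ returns, when it {\em ends}. Ancestors and descendants of nodes refer to the child relation just defined. An {\em ancestor variant} of $N$ is a proper ancestor with the same subgoal. A run is {\em complete} if it outputs all of $\Ans(A_0)$.

\begin{definition}
\label{def-rule}
{\em A {\em pruning rule} decides deterministically which clauses are skipped in step 2 of $call$. It may depend on the clauses for the tabled predicates and on the whole run so far. It learns about the database only through the run. A rule is {\em simple} if its decision depends only on the clause in question and on the chain of sites that leads from the root node to $N$.}
\end{definition}

\begin{remark}
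{\em Algorithm 2 of \cite{SYYZ01}, with its iteration step (Case 4.2.2) replaced by backtracking, is an instance of Algorithm 1 in fetch-one mode. Its clause status flags, completion flags and loop check together form a pruning rule. To obtain fetch-all mode, change its Case B1 so that backtracking to a $memo\_look$ subgoal executes that subgoal again.}
\end{remark}

We study two particular rules. Both {\em decide} a node once, immediately after step 1. They either {\em open} it and skip nothing, or {\em refuse} it and skip everything. An {\em epoch} is a maximal interval of the run in which no table changes.

\begin{definition}
{\em The {\em counting rule} $\CNT$ opens a node iff fewer than two nodes with the same subgoal have been opened in the current epoch. For an integer $d\ge1$, the {\em repetition rule} $\REP_d$ opens a node iff it has fewer than $d$ ancestor variants.}
\end{definition}

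The rule $\REP_d$ is simple. The rule $\CNT$ is not, but it needs only a counter in each table, stamped with the total number of answers at its last update. Once the table has been located, a decision takes constant time.

\begin{lemma}
\label{lem-sound}
In every run, $\TB(A)\subseteq\Ans(A)$ for all $A$, and each node visits each state at most once. Under $\CNT$ and $\REP_d$ the algorithm terminates. Under $\CNT$ it makes at most $2(\alpha+1)F$ visits.
\end{lemma}

\begin{pf}
By induction on time, only $\Ans$-enabled states are visited, so only members of $\Ans$ are tabled. A node uses each clause and reads each answer at most once. By induction on the depth of a state, it therefore visits each state at most once. In particular it has finitely many children. Under $\REP_d$ the tree of nodes has bounded depth, so it is finite. Under $\CNT$ each subgoal is opened at most twice in each of at most $\alpha+1$ epochs.
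\end{pf}

We say that $N$ {\em acts} when it is created or decided, reads an answer, or visits a state. It has {\em delivered} $\beta$ once the application of its continuation to $\beta$ has returned.

\begin{lemma}
\label{lem-control}
In fetch-all mode, under $\CNT$ or $\REP_d$, the following hold.
\begin{enumerate}
\item[(a)] When a node is decided or ends, all nodes created since its creation have ended.
\item[(b)] While the continuation of $N$ is running, neither $N$ nor any descendant of $N$ acts.
\item[(c)] A node has delivered its whole table when it is decided, when it ends, and whenever one of its visits to an exit returns.
\item[(d)] Between the opening and the end of $N$, only $N$ and its descendants act, except while the continuation of $N$ is running. This continuation does not run in the rest of the epoch in which $N$ is opened.
\end{enumerate}
\end{lemma}

\begin{pf}
Part (a) is the nesting of procedure calls. A procedure working for a node can invoke one working for another node in only two ways: by creating a new child, or by passing to the parent through the continuation. Such moves never lead from the parent of $N$ to $N$ or its descendants, which gives (b). They lead out of the subtree of $N$ only through the continuation of $N$, which gives the first sentence of (d). At each moment named in (c), a $drain(N)$ has just returned, and by (b) no earlier application of the continuation is still running. This gives (c). In particular, an opened node has nothing to read until its table grows, which completes (d).
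\end{pf}

\section{Characteristics of One-Pass Resolution}

We first show that no pruning rule works in fetch-one mode. We then prove that the counting rule works in fetch-all mode, and finally determine how large a repetition bound has to be.

\subsection{Incompleteness of the PMF Mode}

For $m\ge2$, let $D^a_m$ consist of the facts $e(c_i,c_{i+1})$ for $0\le i<2m-2$, where $c_0=a$ and the other $c_i$ are distinct new constants. Define $D^b_m$ in the same way with $c_0=b$. With either database, each of the two subgoals of the program $P_1$ of Section 2 has exactly $m$ answers.

\begin{theorem}[Lower Bound for Fetch-One]
\label{th-one}
Suppose that a pruning rule is complete in fetch-one mode for $P_1$ and $\leftarrow p(Y)$ with both $D^a_m$ and $D^b_m$. Then, before any answer is tabled, it uses a clause at a node with at least $m-1$ ancestor variants. Consequently $\REP_d$ needs $d\ge m$, and no pruning rule is complete for $P_1$ with all databases.
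\end{theorem}

\begin{pf}
The run begins by building a chain of nodes $Z_0,Z_1,\ldots$ with the recursive clauses. Some node must eventually use its fact, since otherwise nothing is output. Let $Z_g$ be the first to do so. Until then the tables are empty and $e$ has not been called, so $g$ does not depend on the database. From then on no node is created, because every live node has already used or skipped its only recursive clause. The live nodes form a shrinking initial part of $Z_0,\ldots,Z_g$.

If the fact used by $Z_g$ is $q(b)$, take the database $D^a_m$, and otherwise take $D^b_m$. Then this fact leads nowhere, and the path starts at the other fact, which can only be used after $Z_g$ has ended. Call the answers other than the two facts {\em derived}. They are tabled in the order of the path, after both facts, and alternately in the two tables.

We claim that a live node $Z$ other than the deepest one never reads the last entry of its table. Such a node is still in its recursive clause, and its first $drain$ found the table empty. So each of its reads follows an exit, and there is at most one read per exit. These exits have distinct derived answers, because the child of $Z$ reads each answer at most once and $e$ is a path. At the $r$-th read of $Z$, its table therefore contains at least $r$ derived answers as well as a fact. The $r$-th entry is not the last, which proves the claim.

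A derived answer is first tabled when some node other than $Z_0$ reads its predecessor on the path. At that moment the predecessor is the last entry of its table. By the claim, the reader is the deepest live node. The next derived answer needs a reader with the other predicate, and hence one with a smaller index. All these readers are among $Z_1,\ldots,Z_{g-1}$, and each yields at most one derived answer.

The top goal has an answer containing $c_{2m-2}$ or $c_{2m-3}$. Completeness thus requires $g-1\ge 2m-3$, so $Z_g$ has $\lfloor g/2\rfloor\ge m-1$ ancestor variants. For a fixed rule $g$ is a fixed number, and the inequality fails for large $m$.
\end{pf}

\begin{remark}
\label{rem-notables}
{\em The bound is the one that suffices without tables, by a standard argument. In a shortest SLD-refutation with a given computed answer, nested variant calls have different answers. Otherwise the outer sub-refutation could be replaced by the inner one. So if no subgoal has more than $m$ answers, no call in that refutation has more than $m-1$ ancestor variants.}
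\end{remark}

\subsection{Soundness and Completeness of the Counting Rule}

From now on the mode is fetch-all.

\begin{theorem}[Soundness and Completeness]
\label{th-count}
Let $P$ and $\leftarrow A_0$ have a finite OLDT-forest. In fetch-all mode under $\CNT$, Algorithm 1 terminates after at most $2(\alpha+1)F$ visits. It outputs exactly the members of $\Ans(A_0)$, each once.
\end{theorem}

The number two in $\CNT$ cannot be lowered. Take the clauses $p(Y)\leftarrow p(X),e(X,Y)$ and $p(a)$, in this order, with the fact $e(a,b)$. A limit of one refuses the only recursive call while the table is still empty, and $p(b)$ is lost.

The proof rests on five lemmas. They hold under both $\CNT$ and $\REP_d$, and will be used again in Section 4.3.

Let $S$ be a strongly connected component of the call graph. We call $S$ {\em complete} at a given time if $\TB(A)=\Ans(A)$ for all $A\in S$. An {\em $S$-node} is a node with subgoal in $S$, and an {\em $S$-child} is a child that is an $S$-node. An {\em entry node} of $S$ is an $S$-node whose parent, if there is one, is not an $S$-node. It then has no $S$-node among its proper ancestors. Our aim is the statement
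\[
\mbox{$S$ is complete whenever an entry node of $S$ ends.}\eqno(*)
\]
For the component of $A_0$, this and Lemma~\ref{lem-control}(c) show that the run is complete. We prove $(*)$ by induction over the components. So fix $S$, and {\em assume $(*)$ for all other components reachable from $S$}.

From here on, an {\em arc} is an arc of the call graph with both ends in $S$. We identify it with its site. A family $U$ given on a set $C\subseteq S$ is extended by the empty set on $S\setminus C$ and by $\Ans$ outside $S$. A state is {\em enabled at time $t$} if it is enabled by the tables of $S$ at time $t$, extended in this way. The arcs enabled at time $t$ form a graph $G_t$ on $S$, which grows with $t$. Every state that an $S$-node has visited by time $t$ is enabled at time $t$.

\begin{lemma}
\label{lem-visit}
Let $N$ be an opened $S$-node.
\begin{enumerate}
\item[(a)] $N$ visits a state if, for each arc above that state, the answer used at the arc is tabled by the time the child of $N$ at the arc ends. In particular, $N$ visits every state enabled at its opening.
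\item[(b)] If the child of $N$ at an arc $s$ has delivered $\beta$, then $N$ has delivered the answer of every exit whose path passes through $s_\beta$ and has $s$ as its last arc.
\item[(c)] If $N$ has no $S$-child, then $S$ is complete when $N$ ends.
\end{enumerate}
\end{lemma}

\begin{pf}
A child of $N$ with subgoal $B\notin S$ is an entry node of another component, so it delivers all of $\Ans(B)$. Thus a visit to a state that is not an arc includes visits to all children of that state. Parts (a) and (b) now follow from Lemma~\ref{lem-control}(c). In (c), the local tree of $N$ has no arc, since a topmost arc would be visited. So $S$ consists of one subgoal, and $N$ visits all its exits.
\end{pf}

\begin{lemma}
\label{lem-closed}
Let $C\subseteq S$ be nonempty, and let $U(A)\subseteq\Ans(A)$ for $A\in C$. Suppose that, in the local tree of each $A\in C$, every $U$-enabled arc has its target in $C$ and every $U$-enabled exit has its answer in $U(A)$. Then $C=S$ and $U=\Ans$ on $S$.
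\end{lemma}

\begin{pf}
Let $U'$ agree with $U$ on $C$ and with $\Ans$ elsewhere. By induction along paths, the $U'$-enabled states of a subgoal in $C$ are $U$-enabled. Since also $U'\subseteq\Ans$, the family $U'$ is closed. Hence $U'=\Ans$. All arcs that start in $C$ are then $U$-enabled, so they end in $C$. As $S$ is strongly connected, $C=S$.
\end{pf}

We derive two ways of recognizing completeness. The first is the usual fixpoint argument.

\begin{lemma}
\label{lem-sweep}
Let $\cal N$ be a nonempty set of $S$-nodes, all of which are opened and end within one epoch. If every $S$-child of a member of $\cal N$ has the same subgoal as some member of $\cal N$, then $S$ is complete in that epoch.
\end{lemma}

\begin{pf}
By Lemma~\ref{lem-visit}(a), each member visits all arcs and exits of its subgoal that are enabled in the epoch. These visits add no answer. Apply Lemma~\ref{lem-closed} to the subgoals of the members and their tables.
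\end{pf}

The second generalizes what happened in Section 2. It does not require that any node run without finding new answers. Let $\Gamma$ be a simple cycle of $k$ arcs, read from a subgoal $B$. A {\em lap} of $\Gamma$ is a chain of nodes $N_0,\ldots,N_k$ in which $N_j$ is the child of $N_{j-1}$ at the $j$-th arc of $\Gamma$. Its {\em interior} nodes are $N_1,\ldots,N_{k-1}$. They have children, so they are opened.

\begin{lemma}
\label{lem-replay}
Let $H$ be a union of simple cycles $\Gamma_1,\ldots,\Gamma_r$ through $B$, in which every vertex other than $B$ has out-degree one. Then $S$ is complete at time $t$ if the following hold at that time.
\begin{enumerate}
\item[(i)] Every arc of $G_t$ that starts at a vertex of $H$ belongs to $H$.
\item[(ii)] Some opened node with subgoal $B$ has ended, and each $\Gamma_i$ has a lap whose interior nodes have all ended.
\item[(iii)] Each $\Gamma_i$ has a lap whose last node has delivered all of $\TB(B)$.
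\end{enumerate}
\end{lemma}

\begin{pf}
All tables and deliveries are taken at time $t$. Put $U_i(B)=\TB(B)$. For $A\ne B$ on $\Gamma_i$, let $U_i(A)$ consist of the answers delivered by nodes with subgoal $A$ that are interior to some lap of $\Gamma_i$. Let $U(A)$ be the intersection of the sets $U_i(A)$ over the cycles $\Gamma_i$ through $A$. We check the hypotheses of Lemma~\ref{lem-closed} on the vertices of $H$. Since $U(A)\subseteq\TB(A)$, this will prove the lemma. The same inclusion and (i) show that the $U$-enabled arcs starting at these vertices belong to $H$.

Consider a $U$-enabled exit of a vertex $A$ of $H$, with answer $\gamma$. Suppose first that its path has no arc. Then every opened node with subgoal $A$ delivers $\gamma$ before it ends, and (ii) gives $\gamma\in U(A)$.

Otherwise let $s$ be the last arc on the path, $A'$ its target, and $\beta\in U(A')$ the answer used there. Let $\Gamma_i$ be any of the cycles that contain $s$. Then $\beta\in U_i(A')$. So $\beta$ has been delivered by the child at $s$ in some lap of $\Gamma_i$; for $A'=B$ this is (iii). By Lemma~\ref{lem-visit}(b), the preceding node of that lap has delivered $\gamma$. If $A=B$, this gives $\gamma\in\TB(B)=U(B)$. If $A\ne B$, it gives $\gamma\in U_i(A)$. In that case every cycle through $A$ contains $s$, so $\gamma\in U(A)$.
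\end{pf}

\begin{lemma}
\label{lem-cycle}
Let $Z_0,\ldots,Z_k$ and $Z_k,\ldots,Z_{2k}$ be consecutive laps of a simple cycle $\Gamma$. If each of $Z_0,\ldots,Z_{k-1}$ has only one $S$-child in the whole run, then $S$ is complete when $Z_k$ ends.
\end{lemma}

\begin{pf}
Let $t$ be the time at which $Z_k$ ends. We apply Lemma~\ref{lem-replay} to $H=\Gamma$. The second lap gives (ii), and the first gives (iii) by Lemma~\ref{lem-control}(c). Suppose that (i) fails at the subgoal of $Z_i$, where $i<k$. Take a topmost offending arc $s$ in its local tree. The only arc that can lie above $s$ is the arc of $\Gamma$, with an answer tabled by time $t$. The child $Z_{i+1}$ at that arc does not end before $t$. By Lemma~\ref{lem-visit}(a), $Z_i$ visits $s$ and has a second $S$-child, a contradiction.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th-count}]
In view of Lemma~\ref{lem-sound}, it remains to prove $(*)$. Suppose that $S$ is incomplete when an entry node $R$ ends. Let $t$ be the last time before the end of $R$ at which an $S$-node is decided. Since $R$ itself is decided, $R$ is live at time $t$. Let $E$ be the epoch containing $t$. Then $S$ is incomplete throughout $E$. Call an $S$-node {\em recent} once it has been opened in $E$.

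{\em Claim.} If, at some moment of $E$, the live recent nodes have distinct subgoals, then no recent node has yet ended.

Indeed, let $\cal N$ be the set of recent nodes that have ended. An $S$-child of a member has been decided in $E$ and has ended. If it was opened, it is a member. If it was refused, there are two recent nodes with its subgoal. At most one of them is live, so the other is a member. By Lemma~\ref{lem-sweep}, $\cal N$ must be empty. This proves the claim.

Let $M_0$ be the first $S$-node decided in $E$. It is opened. It does not end in $E$, since just after its end no recent node would be live, contrary to the claim. So $M_0$ and $R$ are both live at time $t$. Suppose that $R$ was created after $M_0$. By Lemma~\ref{lem-control}(a) it was then created after the opening of $M_0$, and by (d) it is a descendant of $M_0$. This is impossible for an entry node. Hence $M_0$ ends no later than $R$. By the choice of $t$, all $S$-nodes that descend from $M_0$ are created and decided in $E$.

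Suppose that we have a chain $M_0,\ldots,M_i$ of opened $S$-nodes with distinct subgoals, each a child of the previous one. By Lemma~\ref{lem-visit}(c), $M_i$ has an $S$-child. Consider the moment at which any $S$-child of $M_i$ is decided. By Lemma~\ref{lem-control}(d), the live recent nodes are ancestors of this child, so they are $M_0,\ldots,M_i$. By the claim there are no other recent nodes. Therefore the child is opened, and no other $S$-child of $M_i$ was opened before it. This applies to every $S$-child of $M_i$. So $M_i$ has exactly one $S$-child $M_{i+1}$, and it is opened.

Continue until some $M_j$ has the subgoal of an earlier $M_i$. Then $M_i,\ldots,M_j$ is a lap of a simple cycle $\Gamma$, and each of $M_i,\ldots,M_{j-1}$ has only one $S$-child. By Lemma~\ref{lem-visit}(a), the arcs enabled in $E$ that start on $\Gamma$ are exactly the arcs of $\Gamma$. So the $S$-nodes below $M_j$ form a single chain along $\Gamma$. The first $j-i$ nodes of this chain, starting with $M_j$, are all opened, because each finds just one recent node with its subgoal. This gives a second lap. By Lemma~\ref{lem-cycle}, $S$ is complete when $M_j$ ends, and hence when $R$ ends. This is a contradiction.
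\end{pf}

\subsection{The Repetition Bound}

The counting rule notices when the tables grow. We now turn to ordinary loop checks, which do not.

\begin{theorem}[Upper Bound for Fetch-All]
\label{th-upper}
Let $P$ and $\leftarrow A_0$ have a finite OLDT-forest with $\alpha\ge1$ answers. If $d\ge\log_3\alpha+10$, then Algorithm 1 in fetch-all mode under $\REP_d$ terminates and outputs exactly $\Ans(A_0)$.
\end{theorem}

The base 3 arises as follows. A component with at most two cycles is completed by a constant number of unfoldings. Any larger one unfolds into $\Omega(3^d)$ separate evaluations, and as long as it is incomplete they must start in different epochs. Some care is needed because the arcs become enabled only gradually.

We keep the component $S$ and the induction hypothesis of Section 4.2. The {\em load} $\lambda(Z)$ of an $S$-node $Z$ is the largest number of proper ancestors of $Z$ that share one subgoal in $S$. If $\lambda(Z)<d$, then $Z$ is opened. For an opened $Z$, let $G(Z)$ be the graph $G_t$ at its opening. Let $H(Z)$ be the strongly connected component of $G(Z)$ that contains the subgoal of $Z$. By Lemma~\ref{lem-visit}(a), we can {\em follow} any walk in $G(Z)$ from $Z$ by a chain of descendants, as long as the nodes on the way are opened.

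The {\em rank} of a strongly connected graph is the number of arcs minus the number of vertices, plus one. We use the ear decomposition of such graphs (see \cite{BG09}). A strongly connected graph can be built from any strongly connected subgraph by repeatedly adding a path or cycle whose end points are old and whose arcs and inner vertices are new. Each addition preserves strong connectivity and raises the rank by one. So a proper strongly connected subgraph has smaller rank, and a graph of rank at least 3 has a strongly connected subgraph of rank exactly 3.

\begin{lemma}
\label{lem-escape}
Let $Z$ be an $S$-node with $\lambda(Z)\le d-4$, and let $S$ be incomplete when $Z$ ends. Suppose that $H=H(Z)$ has rank at most $2$. Then there is a chain of $S$-nodes from $Z$ to a proper descendant $Z'$ whose last arc is not in $H$ and whose other arcs are in $H$. Not counting $Z'$, each subgoal occurs on the chain at most once if the rank is $0$ or $1$, and at most four times if it is $2$.
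\end{lemma}

\begin{pf}
In every chain followed below, a node that needs to be opened has at most $\lambda(Z)+3<d$ ancestor variants. So it is opened.

If the rank is 0, then $H$ has no arcs, and Lemma~\ref{lem-visit}(c) provides an $S$-child $Z'$ of $Z$. If the rank is 1, then $H$ is a simple cycle. Follow it twice from $Z$. By Lemma~\ref{lem-cycle}, a node of the first lap other than its last has a second $S$-child, which we take as $Z'$.

Let the rank be 2. Then one vertex $B$ of $H$ has two outgoing arcs $s_1,s_2$, and every other vertex has one. So $H$ is the union of two simple cycles $\Gamma_1,\Gamma_2$ through $B$, beginning with $s_1$ and $s_2$. All nodes traverse the local tree of $B$ depth-first. They take the children of a state in the same order, namely program order or table order. Number the arcs so that the visit to $s_1$ returns before the visit to $s_2$ does. Every opened node with subgoal $B$ in the subtree of $Z$ then satisfies:
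\[
\mbox{its child at $s_1$ ends before its child at $s_2$ is decided.}\eqno(\dagger)
\]
This is clear if neither site lies below the other. Otherwise $s_1$ lies below $s_2$, under an answer that was already tabled when $Z$ was opened. Then $s_1$ is visited during the first $drain$ of the child at $s_2$.

From $Z$, follow a simple path in $H$ to a node $X$ with subgoal $B$. From $X$ follow $\Gamma_2$ to a node $Y$, and from $Y$ follow $\Gamma_1$ to a node $W$. Let $t$ be the time at which $W$ is opened. Suppose that some arc of $G_t$ starts at a vertex of $H$ and is not in $H$. Then follow a simple path in $H$ from $W$ to that vertex, and take the child at that arc as $Z'$. The chain from $Z$ to the parent of $Z'$ consists of four pieces without repeated subgoals, as required.

Otherwise condition (i) of Lemma~\ref{lem-replay} holds at time $t$. We show that (ii) and (iii) hold as well, which contradicts the incompleteness of $S$.

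For (ii), follow $\Gamma_1$ and then $\Gamma_2$ from $X$. Apart from $X$, the nodes of these two laps lie in the subtree of the child of $X$ at $s_1$. By $(\dagger)$ they have ended before $t$. The node where the laps meet is opened and has subgoal $B$.

For (iii), the node $W$ has delivered all of $\TB(B)$ at time $t$, by Lemma~\ref{lem-control}(c). It remains to show the same for $Y$. By (i) and $(\dagger)$, the only $S$-nodes strictly below $Y$ that are opened before $t$ are the interior nodes of the lap from $Y$ to $W$. None of them has subgoal $B$. Consider an answer added to $\TB(B)$ between the opening of $Y$ and time $t$. By Lemma~\ref{lem-control}(d), it is added either by $Y$, immediately before a $drain(Y)$, or during a $drain(Y)$. In both cases that $drain$ delivers it, and by Lemma~\ref{lem-control}(b) the $drain$ has returned by time $t$. The older answers were delivered before $Y$ was opened. So (iii) holds.
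\end{pf}

\begin{lemma}
\label{lem-walks}
A strongly connected graph of rank at least $3$ has a vertex $u$ with the following property. For every $k\ge1$ there are at least $3^k/2$ closed walks from $u$, none a prefix of another, in each of which every vertex occurs at most $k$ times, not counting the final $u$.
\end{lemma}

\begin{pf}
Pass to a strongly connected subgraph of rank 3. It has either one vertex $u$ of out-degree 3, or two vertices $u,v$ of out-degree 2. Every other vertex has out-degree one, and leads by a forced simple path to a fixed one of these branching vertices. A {\em return} is a closed walk from $u$ that does not meet $u$ in between.

In the first case there are three returns. In the second case, extend each arc leaving $u$ or $v$ until it reaches $u$ or $v$. At least one extension goes from $u$ to $v$, and at least one from $v$ to $u$. If both extensions from $v$ reach $u$, there are at least three returns, each meeting $v$ at most once. If both extensions from $u$ reach $v$, exchange the names. Otherwise each of $u,v$ has an extension back to itself, and there are three returns meeting $v$ zero times, once and twice.

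Fix three such returns, and form the $3^k$ concatenations of $k$ of them. None is a prefix of another. If $v$ exists, at least half of them meet it at most $k$ times. In the last case this holds because exchanging the first and third returns turns $k+j$ meetings into $k-j$. Each occurrence of a non-branching vertex is followed by an arrival at its branching vertex before it occurs again. So in these walks it too occurs at most $k$ times.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th-upper}]
Again it remains to prove $(*)$. Suppose that $S$ is incomplete when an entry node $R$ ends. Note that $d\ge10$.

We first find a node of small load and large rank. Put $Z^0=R$, so that $\lambda(Z^0)=0$. As long as $H(Z^j)$ has rank at most 2, let $Z^{j+1}$ be the descendant of $Z^j$ given by Lemma~\ref{lem-escape}. We show by induction that $\lambda(Z^j)\le6$, so that the lemma applies at each stage.

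The $S$-nodes that stage $j$ adds to the list of proper ancestors have subgoals in $H(Z^j)$. Suppose that a subgoal $A$ lies in both $H(Z^i)$ and $H(Z^j)$, where $i<j$. Since the enabled graph grows, $H(Z^i)$ is a subgraph of $H(Z^j)$. The chain from $Z^i$ to $Z^j$ is a walk in $G(Z^j)$ that begins and ends in $H(Z^j)$, so all its arcs belong to $H(Z^j)$. One of them is not in $H(Z^i)$. Hence $H(Z^j)$ has the larger rank. So $A$ takes part in at most one stage of each of the ranks 0, 1 and 2, and it occurs at most $1+1+4=6$ times.

The chain cannot grow forever with load at most 6. We therefore reach a node $Z$ with $\lambda(Z)\le6$ for which $H(Z)$ has rank at least 3.

Apply Lemma~\ref{lem-walks} to $H(Z)$ with $k=d-8$. From $Z$ follow a simple path to $u$, and then each of the closed walks. All nodes on the way have load at most $6+1+k=d-1$, so they are opened. The final nodes form a set $\cal Q$ of at least $3^{d-8}/2$ descendants of $R$, none an ancestor of another.

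No $Q\in\cal Q$ ends in the epoch in which it is opened. To see this, let $\cal N$ consist of $Q$ and the $S$-nodes reached from it by chains without repeated subgoals. They are all opened, because $\lambda(Q)<d$. An $S$-child of a member either is a member or repeats the subgoal of one. If $Q$ ended in the epoch of its opening, Lemma~\ref{lem-sweep} would show that $S$ is complete.

By Lemma~\ref{lem-control}(d), any node opened after $Q$ in the same epoch is then a descendant of $Q$. So the members of $\cal Q$ are opened in different epochs. The component $S$ is incomplete in at most $\alpha$ epochs. Hence $3^{d-8}\le2\alpha$, which contradicts $d\ge\log_3\alpha+10$.
\end{pf}

For the lower bound we use the following program, with $p$ tabled and the top goal $\leftarrow p(Y)$.
\begin{tabbing}
\hspace{.2in} $P_2$: \= $p(Y)\leftarrow p(X),e_1(X,Y).$ \\
\> $p(Y)\leftarrow p(X),e_2(X,Y).$ \\
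\> $p(Y)\leftarrow p(X),e_3(X,Y).$ \\
\> $p(c_0).$
\end{tabbing}

\begin{theorem}[Lower Bound for Fetch-All]
\label{th-lower}
In fetch-all mode, no simple rule is both terminating and complete for $P_2$ with all databases. For all integers $d\ge1$ and $\alpha\ge4d\,3^d$, there is a database with which $P_2$ has exactly $\alpha$ answers and $\REP_d$ is incomplete.
\end{theorem}

\begin{pf}
The only sites of $P_2$ are its three recursive clauses. Under a simple rule, the tree of nodes and the clauses used at each node therefore do not depend on the database. Suppose that the rule terminates, so that this tree is finite, and let $h$ be its height.

At any time the live nodes form a chain $Z_0,\ldots,Z_\ell$ with $\ell\le h$. For $i\ge1$, give $Z_i$ the {\em color} $x$ if it was created by the clause containing $e_x$. When it reads $p(c)$, its continuation {\em tests} $e_x(c,Y)$. If the test succeeds, $Z_{i-1}$ visits an exit and drains. Call a $drain$ of the deepest live node a {\em burst}. All reading takes place during bursts, and the chain does not change during a burst. A node starts at most six bursts: one in step 1, one after each clause, and one at the exit of the fact. A refused node starts one.

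The database will be a path $c_0,c_1,\ldots$ in which each edge belongs to exactly one of $e_1,e_2,e_3$. We color the edges while following the run. The first two colors tested on $c_j$ fail. When the third is tested, it becomes the color of the edge $(c_j,c_{j+1})$. We claim that a burst adds at most $h$ answers.

First observe that, within a burst and for as long as an answer is the last entry of the table, it is read by consecutive nodes $Z_i,Z_{i+1},\ldots$ in this order. Indeed, let $Z_i$ read the last entry without producing a new answer. Then the $drain$ of $Z_i$ returns. If $i=\ell$ the burst is over. Otherwise the $drain$ of $Z_{i+1}$ resumes. It may still read older answers, but these can only start a $drain$ of $Z_i$, which has nothing to read. So $Z_{i+1}$ is the next reader of the last entry.

Now suppose that $p(c_j)$ and $p(c_{j+1})$ are added in the same burst, the latter through a test by $Z_i$. Three colors have been tested on $c_j$, all in this burst. By the observation, $i\ge3$ and $Z_{i-1}$ has already read $p(c_j)$. So $Z_{i-1}$ reads $p(c_{j+1})$ immediately after adding it, and is its first reader. If $p(c_{j+2})$ is added in the same burst, this is done through a test by the third reader or a later one, whose index is at least $i+1$.

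Thus, from the second new answer of a burst onward, the indices of the successful readers increase strictly and lie between 3 and $h$. The first new answer needs a reader of index at least 1. This proves the claim.

If there are $r$ bursts, the run finds only $p(c_0),\ldots,p(c_k)$ for some $k\le hr$. At most two colors were tested on $c_k$. Give the edge $(c_k,c_{k+1})$ an untested color. For any $\alpha\ge hr+2$, extend the path to $c_{\alpha-1}$ with arbitrary colors. The run with this database is the one just described, and it misses $p(c_{k+1})$.

Under $\REP_d$ we have $h=d$, with $(3^d-1)/2$ opened nodes and $3^d$ refused ones. So $r\le4\cdot3^d-3$ and $hr+2\le4d\,3^d$.
\end{pf}

\begin{corollary}
\label{cor}
For $\alpha\ge4$, let $d(\alpha)$ be the least $d$ for which $\REP_d$ is complete on all programs and goals whose OLDT-forest is finite and has at most $\alpha$ answers. In fetch-one mode, $d(\alpha)\ge\lfloor\alpha/2\rfloor$. In fetch-all mode,
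\[
\log_3\alpha-\log_3\log_3\alpha-2\;<\;d(\alpha)\;\le\;\lceil\log_3\alpha\rceil+10 .
\]
\end{corollary}

\begin{pf}
The first statement is Theorem~\ref{th-one} with $m=\lfloor\alpha/2\rfloor$. The upper bound is Theorem~\ref{th-upper}. If $d\le\log_3\alpha-\log_3\log_3\alpha-2$, then $d\le\log_3\alpha$ and so $4d\,3^d\le4\alpha/9$. Theorem~\ref{th-lower} then applies.
\end{pf}

\section{Conclusions and Further Work}

For positive programs with a finite OLDT-forest, we have found the following conditions under which pruning can take the place of answer iteration.
\begin{enumerate}
\item With the PMF mode of TP-resolution it cannot, for any pruning rule in the sense of Definition~\ref{def-rule}.
\item When the fetch is retried on backtracking, one stamped counter per table replaces both answer iteration and ancestor checking.
\item In that mode no simple rule is terminating and complete for all databases. However, the repetition bound needed for $\alpha$ answers falls from linear to $(1+o(1))\log_3\alpha$.
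\end{enumerate}

These results concern which control mechanisms completeness requires. They do not show that one-pass resolution is faster than existing systems, and they leave the following questions.
\begin{enumerate}
\item The bound $2(\alpha+1)F$ is of the same order as the usual bound for naive iteration. The counting rule also reopens subgoals whose tables are already complete. How far can it be combined with the optimizations of \cite{GG01,ZSS08}?
\item The two fetch-all bounds in Corollary~\ref{cor} differ by $\log_3\log_3\alpha+O(1)$. Is one of them correct up to an additive constant?
\item We have not treated cuts or negation. A cut can discard the very calls on which Lemma~\ref{lem-replay} relies, so cuts would need a separate argument.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AR11} M. Areias and R. Rocha, On combining linear-based strategies for tabled evaluation of logic programs, {\em Theory and Practice of Logic Programming} 11(4--5), 2011. arXiv:1107.5030.

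\bibitem{BG09} J. Bang-Jensen and G. Gutin, {\em Digraphs: Theory, Algorithms and Applications}, 2nd ed., Springer, 2009.

\bibitem{BAK91} R. N. Bol, K. R. Apt and J. W. Klop, An analysis of loop checking mechanisms for logic programs, {\em Theoretical Computer Science} 86(1), 1991.

\bibitem{CW96} W. Chen and D. S. Warren, Tabled evaluation with delaying for general logic programs, {\em Journal of the ACM} 43(1), 1996.

\bibitem{Die87} S. W. Dietrich, Extension tables: memo relations in logic programming, in {\em Proc. IEEE Symposium on Logic Programming}, 1987.

\bibitem{FH06} R. A. Frost and R. Hafiz, A new top-down parsing algorithm to accommodate ambiguity and left recursion in polynomial time, {\em ACM SIGPLAN Notices} 41(5), 2006.

\bibitem{GG01} H.-F. Guo and G. Gupta, A simple scheme for implementing tabled logic programming systems based on dynamic reordering of alternatives, in {\em Proc. International Conference on Logic Programming}, 2001.

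\bibitem{NC12} L. A. Nguyen and S. T. Cao, Query-subquery nets, arXiv:1201.2564, 2012.

\bibitem{Shen97} Y.-D. Shen, An extended variant of atoms loop check for positive logic programs, {\em New Generation Computing} 15(2), 1997.

\bibitem{SYYZ01} Y.-D. Shen, L.-Y. Yuan, J.-H. You and N.-F. Zhou, Linear tabulated resolution based on Prolog control strategy, {\em Theory and Practice of Logic Programming} 1(1), 2001. arXiv:cs/0003046.

\bibitem{TS86} H. Tamaki and T. Sato, OLD resolution with tabulation, in {\em Proc. International Conference on Logic Programming}, 1986.

\bibitem{ZS03} N.-F. Zhou and T. Sato, Efficient fixpoint computation in linear tabling, in {\em Proc. Principles and Practice of Declarative Programming}, 2003.

\bibitem{ZSS08} N.-F. Zhou, T. Sato and Y.-D. Shen, Linear tabling strategies and optimizations, {\em Theory and Practice of Logic Programming} 8(1), 2008. arXiv:0705.3468.

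\end{thebibliography}

\end{document}
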